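# Committed Horizon Control with Inaccurate Predictions: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

Committed Horizon Control (CHC) provisions resources by averaging plans computed from inaccurate forecasts. Comden, Yao, Chen, Xing, and Liu bounded its dynamic regret in terms of prediction error budgets, using a chain of hybrid trajectories. We prove their bound, with the same constants, by adding up one optimality inequality per plan. The argument needs only that the switching cost is convex and bounded. We also show that the budgets must count the predictions used at start-up, as the original proof tacitly does, and that the constants are optimal.

Additional Key Words and Phrases: online optimization; switching costs; dynamic regret

## 1 INTRODUCTION

A cloud provider pays both for running resources and for changing its allocation. Because of the second cost, a good decision depends on future demand, which can only be forecast.

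CHC [2] computes a plan for the next $w$ timeslots at every timeslot, and it implements the average of the $v$ most recent plans. Comden et al. [3, Theorem 4] bound its dynamic regret over $T$ timeslots by

$$\frac{2}{v}\Big(D\alpha T+\sum_{k=1}^{v}B_{k,T}\Big),$$

where $\alpha D$ bounds the cost of one switch and $B_{k,T}$ bounds the total $k$-step prediction error. We take this to be the main theorem of [3], since it is the upper bound that uses their multi-step error model. Their other upper bounds adapt existing analyses of gradient descent and balanced descent, and are not treated here.

This paper makes three contributions:

1. The bound is proved by adding the optimality inequalities of the plans directly. The proof is self-contained and extends to non-metric switching costs. (Section 4.1 and Appendix A.1)
2. An indexing discrepancy in [3] is resolved. The $k$-step budget is defined there as a sum from $t=k$, but used as a sum from $t=1$. We prove the bound for the budget as used. For the budget as printed, we show that the bound is false and supply the missing start-up term. (Section 4.2)
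3. For $v<w$, the bound is shown to be tight up to an additive $3\alpha D$. (Section 4.3)

## 2 RELATED WORK

Lin et al. [6] introduced Averaging Fixed Horizon Control, the case $v=w$ of CHC, and analyzed it with perfect predictions. Two ideas that we use come from that work: testing a plan against a piece of the offline solution, and passing to the average by convexity. Chen et al. [1] extended the analysis to stochastic prediction errors, and [2] introduced CHC and bounded its expected competitive difference.

Summing window by window is familiar when every plan is executed in full. Wang et al. [7] give a short argument of this kind for imperfect predictions and a bounded metric, and it is the closest in spirit to ours. It does not cover plans with an uncommitted tail, which arise whenever $v<w$.

The proof in [3, Appendix A.3] covers every $v$. It groups the plans into $v$ trajectories and joins each trajectory to the offline optimum by a chain of full-horizon hybrids. It compares consecutive hybrids by the triangle inequality, telescopes, and reindexes a triple sum modulo $v$. Kong et al. [4] also use hybrids in a recent analysis of a CHC variant.

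Our test point is the one behind inequality (25) of [3]. The simplification is that the resulting inequalities, with their junction costs bounded by $\alpha D$, already add up to the theorem. The $v$ trajectories, the hybrids, the triangle-inequality comparison, the telescoping, and the modular reindexing all disappear. We know of no earlier proof for general $v$ that proceeds this way.

## 3 PROBLEM FORMULATION

### 3.1 Model

We use the model of [3]. The action space $\mathcal X\subset\mathbb R^m$ is compact and convex, with diameter at most $D$ in a norm $\|\cdot\|$. For each demand $y$, the operational cost $f(\cdot,y)$ is convex and Lipschitz. The Lipschitz condition serves here only to ensure that minimizers exist.

Given $\alpha\ge0$, a starting point $x_0$, and demands $y_1,\dots,y_T$, actions $z_1,\dots,z_T\in\mathcal X$ with $z_0=x_0$ incur

$$\operatorname{cost}(z)=\sum_{t=1}^T c_t(z),\qquad c_t(z):=f(z_t,y_t)+\alpha\|z_t-z_{t-1}\|. \tag{1}$$

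We use the notation $c_t(z)$ for any sequence in which $z_{t-1}$ and $z_t$ are defined.

### 3.2 Online Optimization

At timeslot $s$, the algorithm receives predictions $\hat y_{s|s},\dots,\hat y_{s+w-1|s}$, chooses $x_s$, and then observes $y_s$. Its benchmark $OPT_L$ minimizes (1) subject to $\sum_{t=1}^T\|z_t-z_{t-1}\|\le L$.

### 3.3 Prediction Error Model

No forecast precedes timeslot 1, so, as in [5], we set $\hat y_{t|s}:=\hat y_{t|1}$ for $s\le0$. Let $\hat c_{t|s}$ be $c_t$ with $\hat y_{t|s}$ in place of $y_t$. Then

$$|c_t(z)-\hat c_{t|s}(z)|\le e_{t|s}:=\sup_{x\in\mathcal X}\big|f(x,y_t)-f(x,\hat y_{t|s})\big|. \tag{2}$$

**Definition 1.** *The predictions meet the $k$-step budget $B_{k,T}$ if*

$$\sum_{t=1}^{T}e_{t|t-k+1}\le B_{k,T}. \tag{3}$$

This is the range of summation that [3] uses in deriving its inequality (28) and in its Section 6.1. The range printed in its Definition 3 is treated in Section 4.2 below.

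**Definition 2.** *The dynamic regret $\mathcal R_T^{\mathcal A}(B_{1:w,T},L)$ of an algorithm $\mathcal A$ is the supremum of $\operatorname{cost}(\mathcal A)-\operatorname{cost}(OPT_L)$ over all demands and predictions that meet the budgets for $k=1,\dots,w$.*

## 4 ONLINE ALGORITHM

### 4.1 Utilizing Multi-step Predictions

Fix a commitment level $v\in\{1,\dots,w\}$. We take $v\le T$, as the definition of $B_{v,T}$ in [3] presupposes. Algorithm 1 states CHC in terms of its plans $p^s$, for $2-v\le s\le T$.

> **Algorithm 1** Committed Horizon Control (CHC)
>
> **For** $s=2-v,\dots,0$ (start-up plans, computed at timeslot 1):
>
> 1. Set $p^s_0=x_0$.
> 2. Choose $p^s_1,\dots,p^s_{s+v-1}\in\mathcal X$ to minimize $\sum_{t=1}^{s+v-1}\hat c_{t|s}(p^s)$.
>
> **For** $s=1,\dots,T$ (regular plans):
>
> 3. Set $p^s_{s-1}=p^{s-v}_{s-1}$, read as $x_0$ when $s=1$.
> 4. Choose $p^s_s,\dots,p^s_{s+w-1}\in\mathcal X$ to minimize $\sum_{t=s}^{s+w-1}\hat c_{t|s}(p^s)$.
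> 5. Return $x_s=\frac1v\sum_{r=s-v+1}^{s}p^r_s$.

Plan $s$ enters the average during its *commitment window*

$$W_s:=\{s,\dots,s+v-1\}\cap\{1,\dots,T\}.$$

This is Algorithm 4 of [3], whose trajectory $x^{(k)}$ strings together the committed parts of the plans with $s\equiv k\pmod v$. Ties may be broken arbitrarily. The upper bound below also holds, with the same proof, if plans are cut off at $T$.

**Theorem 1** ([3, Theorem 4]). *Suppose that (3) holds for $k=1,\dots,v$. Then, for all $u_1,\dots,u_T\in\mathcal X$ with $u_0=x_0$,*

$$\operatorname{cost}(CHC)-\operatorname{cost}(u)\le\frac{2}{v}\Big(D\alpha T+\sum_{k=1}^{v}B_{k,T}\Big). \tag{4}$$

*In particular, the right side bounds $\mathcal R^{CHC}_T(B_{1:w,T},L)$ for every $L$.*

The proof is in Appendix A.1. Its idea is that each plan could have copied $u$ on its commitment window at the price of two extra switches.

The proof uses only that the switching cost is jointly convex and takes values in $[0,\alpha D]$ on $\mathcal X\times\mathcal X$. So, for $x_0\in\mathcal X$, the theorem holds for any continuous convex switching cost $d:\mathcal X\times\mathcal X\to[0,\Delta]$, with $\Delta$ in place of $\alpha D$. This includes squared norms, which violate the triangle inequality.

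### 4.2 Start-up Predictions

Definition 3 of [3] starts the sum in (3) at $t=k$. This overlooks the reuse of the first forecast by the start-up plans, and a correction is then needed.

**Corollary 2.** *Suppose only that $\sum_{t=k}^{T}e_{t|t-k+1}\le B_{k,T}$ for $k=1,\dots,v$. Then, for every $u$ as above,*

$$\operatorname{cost}(CHC)-\operatorname{cost}(u)\le\frac{2}{v}\Big(D\alpha T+\sum_{k=1}^{v}B_{k,T}+\sum_{t=1}^{v-1}(v-t)\,e_{t|1}\Big). \tag{5}$$

*Proof.* Condition (3) holds with the budgets $B_{k,T}+\sum_{t=1}^{k-1}e_{t|1}$, so Theorem 1 applies. Each $e_{t|1}$ is added for $v-t$ values of $k$. $\square$

The extra term involves only the first forecast. It vanishes if $v=1$, or if that forecast is exact for its first $v-1$ timeslots. In general it cannot be dropped.

**Example.** Let $v=w=2$, $T\ge2$, $\alpha=1$, $\mathcal X=[-1,1]$, $D=2$, $x_0=-1$, and $f(x,y)=xy$. (Clipping $y$ to a large interval makes $f$ uniformly Lipschitz in $x$, here and in Appendix A.2.) Set $y_1=M>2T$ and $\hat y_{1|1}=-2$, and let all other demands and predictions be $0$.

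Plans $p^0$ and $p^1$ move to $1$ immediately, and no plan moves afterwards. Thus CHC pays $M+2$. Staying at $-1$ has path length zero and costs $-M$, so the regret is at least $2M+2$ for every $L$.

The printed definition permits $B_{1,T}=M+2$ and $B_{2,T}=0$. With these values, the right side of (4) is only $2T+M+2<2M+2$.

### 4.3 Tightness

Neither constant in (4) can be reduced when $v<w$.

**Theorem 3.** *Let $v<w$, $\alpha>0$, $L\ge D>0$, and $B\ge0$. There is a one-dimensional instance that meets the budgets $B_{1,T}=\dots=B_{v,T}=B$ and has*

$$\operatorname{cost}(CHC)-\operatorname{cost}(OPT_L)\ge\frac2v\big(D\alpha T+vB\big)-3\alpha D.$$

Appendix A.2 gives the construction. It uses misleading predictions beyond the commitment window, whose budgets do not appear in (4).

## 5 CONCLUSION

The regret bound for CHC follows from one test point per plan and one use of convexity per timeslot. The same argument accounts for the start-up errors and covers bounded convex switching costs. We have not determined how far the bound improves when the predictions beyond the commitment window are also accurate.

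## A PROOFS

### A.1 Theorem 1

*Proof.* **One plan.** Fix $s$, and write $p=p^s$ and $W_s=\{a,\dots,b\}$. Let $q$ be $p$ with $p_a,\dots,p_b$ overwritten by $u_a,\dots,u_b$. Then $q$ pays what $u$ pays on $W_s$ and what $p$ pays afterwards, apart from the switching costs at two possible junctions:

- $p_{a-1}\to u_a$, if $a>1$;
- $u_b\to p_{b+1}$, if the plan extends beyond $b$.

Let $n_s\le2$ be the number of junctions present. Each replaces a nonnegative switching cost by one of at most $\alpha D$. Since $p$ is optimal and $q$ is feasible,

$$\sum_{t\ge a}\hat c_{t|s}(p)\le\sum_{t\ge a}\hat c_{t|s}(q)\le\sum_{t\in W_s}\hat c_{t|s}(u)+\sum_{t>b}\hat c_{t|s}(p)+n_s\alpha D,$$

where the open-ended sums stop at the end of the plan. Cancel the terms with $t>b$, and apply (2) to $p$ and to $u$:

$$\sum_{t\in W_s}\big(c_t(p^s)-c_t(u)\big)\le n_s\alpha D+2\sum_{t\in W_s}e_{t|s}. \tag{6}$$

**All plans.** Timeslot $t$ lies in the $v$ windows with $t-v<s\le t$, and

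$$(x_{t-1},x_t)=\frac1v\sum_{s=t-v+1}^{t}\big(p^s_{t-1},p^s_t\big). \tag{7}$$

Both coordinates come from Line 5 of Algorithm 1, the first because $p^t_{t-1}=p^{t-v}_{t-1}$ by Line 3. (For $t=1$, every first coordinate is $x_0$.)

Start-up plans have no junctions, so $\sum_s n_s\le2T$. Apply convexity of $c_t$ to (7), and then use (6):

$$\operatorname{cost}(CHC)-\operatorname{cost}(u)\le\frac1v\sum_s\sum_{t\in W_s}\big(c_t(p^s)-c_t(u)\big)\le\frac2v\Big(D\alpha T+\sum_{k=1}^{v}\sum_{t=1}^{T}e_{t|t-k+1}\Big),$$

where $k=t-s+1$. The budgets (3) now give (4). $\square$

### A.2 Theorem 3

*Proof.* Take $\mathcal X=[-D/2,D/2]$, $x_0=D/2$, and $f(x,y)=xy$. Fix $0<\gamma<2\alpha/v$, and let $g_t=0$ for $t<v$ and $g_t=\gamma$ for $t\ge v$. For $s\ge1$, set

$$y_t=g_t+\frac{2B}{DT},\qquad \hat y_{t|s}=\begin{cases}g_t,& s\le t<s+v,\\ -2\alpha,& t\ge s+v.\end{cases}$$

For $k\le v$, every term in (3) equals $B/T$, so the budgets are met.

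We claim that every plan stays at $D/2$. Start-up plans do so because their predicted operational costs are zero. Consider a candidate $z$ for a regular plan $s$ that starts at $D/2$. Put $\delta_t=D/2-z_t\ge0$ and $h=\max_{s\le t<s+v}\delta_t$. The candidate travels at least $2h-\delta_{s+v}$, so its objective exceeds that of the constant plan by at least

$$-v\gamma h+\alpha(2h-\delta_{s+v})+2\alpha\sum_{t=s+v}^{s+w-1}\delta_t\ \ge\ (2\alpha-v\gamma)h+\alpha\sum_{t=s+v}^{s+w-1}\delta_t.$$

This is positive unless $z$ is constant. The claim follows by induction on $s$, and hence $x_t=D/2$ for all $t$.

Moving immediately to $-D/2$ and staying there has path length $D\le L$. Therefore

$$\operatorname{cost}(CHC)-\operatorname{cost}(OPT_L)\ge D\sum_{t=1}^Ty_t-\alpha D=\gamma D(T-v+1)+2B-\alpha D.$$

As $\gamma\uparrow2\alpha/v$, the right side tends to $\frac2v(D\alpha T+vB)-3\alpha D+\frac{2\alpha D}{v}$. Any $\gamma$ close enough to $2\alpha/v$ thus gives the required instance. $\square$
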